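# From Interference Freedom To Proof Size: Gap Theorems For Identical Finite-State Threads

Claude

*Autonomous unpublished manuscript*

## Abstract

An interference-free proof of a parallel program may need auxiliary variables. Recording every program counter always suffices, but it gives up the modularity of the proof. In this paper we classify how much auxiliary state is necessary. We consider $n$ copies of a fixed finite-state thread over a finite shared store. The safety specification counts threads up to a threshold, as partial correctness, mutual exclusion and deadlock freedom do.

For every such program that is correct for all large $n$, the least number of auxiliary bits is $O(1)$, $\Theta(\log n)$ or $\Theta(n)$, and it is decidable which. The last case occurs exactly when no inductive invariant that counts up to a fixed threshold proves all large instances. In that case every inductive invariant, symmetric or not, has DNF and CNF size $2^{\Omega(n)}$, and the least size of an invariant of any fixed depth $d\ge2$ is $\exp(n^{1/(d-1)+o(1)})$. In the other two cases these sizes are polynomial. It follows that built-in relations on thread identifiers add no proving power to first-order invariants of these programs. Finally, we work out examples, one of which needs $\Theta(n^{4/3})$ auxiliary values.

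## 1 Introduction

Matching logic [20] bases program verification on operational semantics. Wang [22] extended it to a parallel imperative language, PIMP, using the interference-freedom test of Owicki and Gries [17], and proposed removing the dependence on that test as future work.

Interference freedom is incomplete without auxiliary variables. It becomes complete when they record all program counters [13, 19], but the proof then describes the whole product state space. This raises two questions.

- For a given program, how much auxiliary state does interference freedom require?
- When it requires a great deal, would a global invariant be much smaller?

We answer both for $n$ copies of a fixed finite-state thread, measuring global invariants by their bounded-depth circuit size. The shared store is finite, and the specification counts threads up to a threshold. Every such program that is correct for all large $n$ belongs to one row of Table 1, and the row is computable.

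| Class | Auxiliary values | DNF and CNF invariants | Invariants of fixed depth $d\ge2$ |
|---|---|---|---|
| I | $O(1)$ | $n^{O(1)}$ | $n^{O(1)}$ |
| II | $\Omega(n)$ and $n^{O(1)}$ | $n^{O(1)}$ | $n^{O(1)}$ |
| III | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $\exp(n^{1/(d-1)+o(1)})$ |

*Table 1. Least proof sizes for large $n$. Constants depend on the program and specification.*

Thus no such program needs $\Theta(\log\log n)$ or $\Theta(\sqrt n)$ auxiliary bits. The lower bounds allow a different proof for each $n$ and different assertions for each thread. The CNF bound applies to any algorithm that returns clauses over the store and the individual thread states, as IC3 [2] does.

Earlier work gives constructions, and lower bounds for particular programs. Malkis, Podelski and Rybalchenko [16] identified thread-modular verification with Cartesian abstraction, and Malkis [15] obtained polynomial bounds for a class of programs with locks. Hoenicke, Majumdar and Podelski [9] studied a hierarchy of proofs that relate several threads at once. Kaiser, Kroening and Wahl [11] showed that the number of single-thread predicates needed for the ticket algorithm grows with $n$. The closest construction is that of Schüssele et al. [21], who extract small auxiliary state from automata called empires. Our box systems are a variant of these.

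Counting up to a threshold is the counter abstraction of Pnueli, Xu and Zuck [18]. Classes on which such counting is exact are studied in [3, 4]. Feldman et al. [6] bound the number of queries needed to find a short invariant, whereas we ask whether one exists. The bounded-depth complexity of symmetric functions is well understood [5], but this does not settle our question: an invariant of a symmetric program need not be symmetric, and symmetrizing a circuit can be expensive. To our knowledge the classification in Table 1 is new.

We borrow three tools: the ordering of runs due to Jančar [10] and Leroux [14], a strong form of Håstad's switching lemma [7, 8], and a deletion argument in the spirit of Bondy's theorem on induced subsets [1].

The paper is organized as follows. Section 2 gives the semantics. Section 3 defines the proof formats and shows that every program has either a counting invariant or a finite obstruction. Section 4 derives lower bounds from an obstruction. Section 5 separates classes I and II and gives the decision procedure. Section 6 contains examples.

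## 2 Operational semantics of replicated PIMP

Let $c$ be a PIMP command without $\parallel$. A *store* consists of an environment and a memory. Suppose that a finite set $S$ of stores contains the initial store and is closed under the atomic actions of $c$. Since $c$ has finitely many residual commands, $c\parallel\cdots\parallel c$ is an instance of the following model.

**Definition 1.** A *template* consists of finite sets $S$ of stores and $Q$ of thread states, initial elements $s_0$ and $q_0$, and a set $\delta$ of transitions $\tau=(s,q,s',q')$.

A *configuration* of $n$ threads is a pair $(s,z)\in S\times Q^n$. The initial configuration is $(s_0,q_0^n)$. If the store is $s$, a thread in state $q$ may take $\tau$, moving to $q'$ and changing the store to $s'$.

The *count* of $(s,z)$ is $(s,\#z)\in S\times\mathbb N^Q$, where $\#z(q)$ is the number of threads in $q$. For a count $x$ we write $x(A)=\sum_{q\in A}x(q)$ and $|x|=x(Q)$. Adding a vector to a count leaves its store unchanged. Unit vectors are written $e_q$, and $\mathbb N^A$ denotes the vectors supported in $A$.

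Steps induce a relation $\to$ on counts. It preserves $|x|$, and $x\to y$ implies $x+u\to y+u$ for $u\in\mathbb N^Q$. Replacing one copy of $a$ at a time gives

$$x+a\to^*x+b\quad\Longrightarrow\quad x+ja\to^*x+jb\qquad(j\in\mathbb N).\tag{1}$$

**Definition 2.** A set of counts is a *counting set* with threshold $k\ge1$ if membership of $x$ depends only on its store and the numbers $\min(x(q),k)$.

A *specification* is a counting set $\mathrm{Bad}$. A configuration is *bad* if its count lies in $\mathrm{Bad}$. The $n$-thread instance is *correct* if it reaches no bad configuration.

Partial correctness is specified by "all threads have finished and the store violates the postcondition". Mutual exclusion and deadlock freedom also have this form. We fix a template and a specification with threshold $\theta$. Logarithms are binary.

A *point* is an element of the compact metrizable space $S\times\mathbb N_\omega^Q$, where $\mathbb N_\omega=\mathbb N\cup\{\omega\}$ and $\omega$ is the limit of $0,1,2,\dots$. Put $\omega(w)=\{q:w(q)=\omega\}$, and call $w$ *infinite* if this set is nonempty. The vector $\omega a$ equals $\omega$ on $\operatorname{supp}a$ and $0$ elsewhere.

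With $\min(\omega,k)=k$, every counting set extends to a closed and open set of points. In particular, we can speak of bad points. The *initial point* is $\iota=(s_0,\omega e_{q_0})$.

For infinite points, write $w\Rightarrow w'$ if there are runs $x_k\to^*y_k$ with $\lim x_k=w$ and $\lim y_k=w'$. The next lemma is the argument of [10, 14].

**Lemma 3.** *We have $w\Rightarrow w'$ if and only if there are a run of counts $c_0\to\cdots\to c_m$ and nonzero vectors $a_0,\dots,a_{m+1}\in\mathbb N^Q$ such that*

$$w=c_0+\omega a_0,\qquad w'=c_m+\omega a_{m+1},\qquad c_i+a_i\to^*c_i+a_{i+1}\quad(0\le i\le m).$$

*Proof.* Given these data, (1) yields $c_0+ja_0\to^*c_m+ja_{m+1}$ for every $j$.

Conversely, take runs $x_k\to^*y_k$ witnessing $w\Rightarrow w'$. Pass to a subsequence in which $x_k$ has the store and finite coordinates of $w$ and increases strictly on $\omega(w)$. Arrange the same for $y_k$ and $w'$.

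Encode each run as a word of pairs (source count, transition). Compare two letters coordinatewise when their transitions are equal. By the lemmas of Dickson and Higman, run $k$ embeds in run $l$ for some $k<l$.

Write run $k$ as $c_0\to\cdots\to c_m$. Run $l$ contains, in order, steps $c_{i-1}+a_i\to c_i+a_i$ for $1\le i\le m$. Put $a_0=x_l-x_k$ and $a_{m+1}=y_l-y_k$. The remaining segments of run $l$ are the required runs, and every $a_i$ has size $|x_l|-|x_k|>0$. ∎

**Definition 4.** There are three kinds of *moves* between infinite points. In each, $x$ is a count and $a\ne0$.

1. If $x\to x'$, a *step* leads from $x+\omega a$ to $x'+\omega a$.
2. If $x+a\to^*x+b$, an *opening* leads from $x+\omega a$ to $x+\omega a+\omega b$.
3. If $x+a\to^*x+b$, a *closing* leads from $x+\omega a+\omega b$ to $x+\omega b$.

An *obstruction* is a finite sequence of moves from $\iota$ to a bad point.

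An opening is a Karp–Miller acceleration [12], and a closing is its time reversal. By Lemma 3, every instance of $\Rightarrow$ decomposes into moves.

## 3 Proof outlines and invariants for replicated PIMP

Several auxiliary variables can be combined into one. We treat assertions as arbitrary sets, so the results do not depend on an assertion language.

**Definition 5.** A *proof outline* for $n$ threads has a finite set $G$ of auxiliary values, an initial value $g_0$, updates $u_{i,\tau}:G\to G$, and an assertion $\Phi_{i,q}\subseteq S\times G$ for each thread $i$ and state $q$. The following must hold for all threads and all transitions $\tau=(s,q,s',q')$.

1. *Initialization:* $(s_0,g_0)\in\Phi_{i,q_0}$.
2. *Local correctness:* if $(s,g)\in\Phi_{i,q}$, then $(s',u_{i,\tau}(g))\in\Phi_{i,q'}$.
3. *Interference freedom:* if $j\ne i$ and $(s,g)\in\Phi_{i,q}\cap\Phi_{j,p}$, then $(s',u_{i,\tau}(g))\in\Phi_{j,p}$.
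4. *Safety:* if $(s,g)\in\bigcap_i\Phi_{i,z_i}$, then $(s,z)$ is not bad.

Let $g(n)$ be the least possible $|G|$. The number of auxiliary bits is $\log g(n)$.

An auxiliary update may accompany any atomic step, including the evaluation of a guard.

Condition 4 intersects assertions. Rule M-PAR as printed in [22] instead conjoins constraints under a common existential quantifier. That can be unsound if the configuration does not determine the bound variables: for $skip\parallel skip$, it combines $\exists v\,(v=0)$ and $\exists v\,(v=1)$ into a false postcondition. We use intersection throughout.

A *box* $B=(s;B_1,\dots,B_n)$, with $\emptyset\ne B_i\subseteq Q$, is the set $\{s\}\times\prod_iB_i$. If $\tau=(s,q,s',q')$ and $q\in B_i$, let $B[i,\tau]$ be the box obtained by replacing $s$ with $s'$ and $B_i$ with $\{q'\}$.

**Definition 6.** A *box system* is a family of boxes such that some member contains the initial configuration, no member contains a bad configuration, and for each member $B$ every $B[i,\tau]$ is contained in a member. We fix one such member as the *successor* of $B$ under $(i,\tau)$. Let $\kappa(n)$ be the least size of a box system.

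**Proposition 7.** $g(n)\le\kappa(n)\le|S|\,g(n)$.

*Proof.* Given an outline and a pair $(s,g)$, put $B_i=\{q:(s,g)\in\Phi_{i,q}\}$. Keep the pairs for which all $B_i$ are nonempty. Conditions 1–4 say that the resulting boxes form a box system.

Conversely, use the boxes as auxiliary values and the successors as updates, choosing undefined updates arbitrarily. Let $\Phi_{i,q}$ consist of the pairs $(s,B)$ such that $B$ has store $s$ and $q\in B_i$. ∎

**Definition 8.** An *invariant* for $n$ threads is a set of configurations that contains the initial one, is closed under steps, and contains no bad one.

- $\operatorname{dnf}(n)$ is the least number of boxes whose union is an invariant.
- $\operatorname{cnf}(n)$ is the least number of boxes whose union is the complement of an invariant.
- $\sigma_d(n)$ is the least number of gates in a depth-$d$ circuit defining an invariant. Gates are AND and OR of unbounded fan-in. Inputs are arbitrary tests of the store or of one thread's state.

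All our measures are $\infty$ on incorrect instances. The union of a box system is an invariant, so $\operatorname{dnf}\le\kappa$. On correct instances, singleton boxes show that $\kappa$, $\operatorname{dnf}$ and $\operatorname{cnf}$ are at most $|S||Q|^n$.

**Definition 9.** A *safe set* is a counting set that is closed under steps and disjoint from $\mathrm{Bad}$. A *certificate* is a safe set containing $\iota$, that is, containing the initial counts for all large $n$.

**Proposition 10.** *If a certificate exists, then $\kappa$, $\operatorname{dnf}$, $\operatorname{cnf}$ and $\sigma_d$ for $d\ge2$ are at most $n^{O(1)}$ for large $n$.*

*Proof.* Let $X$ be a counting set with threshold $k$, viewed as a set of configurations. Call a box *thin* if all but at most $2k|Q|2^{|Q|}$ threads have the same set. There are polynomially many thin boxes. We claim that each box $B\subseteq X$ lies in a thin box $B'\subseteq X$.

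Call a set *frequent* if it equals $B_i$ for at least $2k|Q|$ threads. For each frequent set, pin $k|Q|$ of these threads and release the others. Obtain the thin box $B'$ by giving every released thread the union of the frequent sets.

Take a configuration in $B'$, and let $r(q)$ be its number of released threads in state $q$. Reassign the released threads as follows. For each $q$, put into $q$ exactly $\min(k,r(q))$ released threads whose original sets contain $q$. This is possible because each frequent set has at least $k|Q|$ released threads. Put every remaining released thread into a state occupied by at least $k$ pinned threads with the same original set. Such a state exists by the pigeonhole principle.

The new configuration lies in $B$, and its count agrees with the old one up to threshold $k$. This proves the claim.

If $X$ is a certificate and $B\subseteq X$, then $B[i,\tau]\subseteq X$. So for large $n$ the thin boxes inside $X$ form a box system with union $X$. Applying the claim to the complement of $X$ gives the CNF bound. ∎

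**Theorem 11.** *There is either a certificate or an obstruction, and not both.*

*Proof.* For every $j$, the three moves are witnessed by runs

$$x+ja\to x'+ja,\qquad x+2ja\to^*x+ja+jb,\qquad x+ja+jb\to^*x+2jb.\tag{2}$$

Thus a safe set that contains the source of a move contains its target. A certificate therefore excludes an obstruction.

Now suppose that there is no certificate. Call an infinite point *hard* if it lies in no safe set, and let $Z=\{w:\iota\Rightarrow^*w\}$. By Lemma 3 it suffices to find a bad point in $Z$.

Call $(w,A)$ a *front* if $w$ is hard, $\omega(w)\subseteq A\subseteq Q$, and $w+\mathbb N_\omega^A\subseteq Z$. The pair $(\iota,\{q_0\})$ is a front. Choose a front with $A$ maximal.

Let $w_k$ be $w$ with each $\omega$ replaced by $k$. Let $R_k$ be the set of counts reachable from $w_k+\mathbb N^A$. The sets $R_k$ decrease with $k$ and are closed under adding $\mathbb N^A$. Put

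$$\mathcal L=\bigcap_k\overline{R_k}.$$

This compact set consists of infinite points and is closed under adding $\mathbb N_\omega^A$. Each $w'\in\mathcal L$ is a limit of counts $y_k\in R_k$. The sources of the corresponding runs have a subsequence converging to a point of $w+\mathbb N_\omega^A$. Hence $\mathcal L\subseteq Z$.

Let $E_k$ be the closed set of points $y$ with $y(A)\ge k$ and $y(Q\setminus A)\ge k$, and let $E=\bigcap_kE_k$. No point $w'\in\mathcal L\cap E$ is hard. Otherwise $A'=A\cup\omega(w')$ would be larger than $A$, and

$$w'+\mathbb N_\omega^{A'}=w'+\mathbb N_\omega^A\subseteq\mathcal L\subseteq Z$$

would make $(w',A')$ a front.

Safe sets are open, and finite unions of safe sets are safe. By compactness, one safe set $I$ contains $\mathcal L\cap E$. The compact sets $(\overline{R_k}\cap E_k)\setminus I$ decrease and have empty intersection. So we can fix $h>w(Q\setminus A)$ with

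$$R_h\cap E_h\subseteq I.$$

Let $k\ge2h$, and consider a run from $w_k+\mathbb N^A$ that ends outside $I$. The entire run lies in $R_h\setminus I$. Its number of threads outside $A$ starts below $h$ and changes by at most one per step. This number never equals $h$, since there are at least $2h$ threads and the count would then lie in $E_h$. Consequently

$$I\cup R_k=I\cup\{y\in R_k:y(Q\setminus A)<h\}.$$

The last set is a counting set. Indeed, there are finitely many choices for the store and the coordinates outside $A$. For each choice, the permitted vectors in $\mathbb N^A$ form an upward closed set, which has finitely many minimal elements by Dickson's lemma.

So $I\cup R_k$ is a counting set that is closed under steps and contains $w$. As $w$ is hard, this set meets $\mathrm{Bad}$. Hence $R_k$ meets $\mathrm{Bad}$ for every $k\ge2h$. By compactness, $\mathcal L\subseteq Z$ contains a bad point. ∎

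## 4 Lower bounds for replicated PIMP

An obstruction need not describe a real execution, because consecutive moves may need different proportions of threads. We show that small invariants cannot tell these proportions apart.

For an infinite point $w$ and $0<\eta<1$, let $V_n(w,\eta)$ consist of the counts of size $n$ that have the store and finite coordinates of $w$ and are at least $\eta n$ on every coordinate in $\omega(w)$. If $w$ is bad, all these counts are bad for large $n$.

For a set $I$ of $n$-thread configurations, its *density* $f(x)$ is the fraction of configurations with count $x$ that lie in $I$.

**Lemma 12.** *If $I$ is closed under steps and $x\to^*y$, then $f(x)\le f(y)$.*

*Proof.* For a single step, choose a uniform configuration with count $x$ and let a uniformly chosen eligible thread take the transition. The resulting distribution is invariant under permutations of threads, so it is uniform on the configurations with count $y$. The step preserves membership in $I$. ∎

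We use the following sampling fact. Let $x\in V_n(w,\eta)$, $D=\omega(w)$ and $r=w(Q\setminus D)$. A *placement* specifies which $r$ threads are outside $D$, and their states. There are at most $n^r$ placements, all equally likely.

Given a placement, sample the other threads independently from the distribution $\mu(q)=x(q)/(n-r)\ge\eta$ on $D$. The count $x$ is a most likely outcome, so

$$\Pr[\text{the count is }x]\ge(n+1)^{-|Q|}.\tag{3}$$

Conditioned on this event, the configuration is uniform among those with the given count and placement.

### 4.1 Unions of boxes

**Lemma 13.** *For every infinite $w$ and every $\eta$ there is $C\ge1$ with the following property for large $n$. Let $f$ be the density of a union of $K$ boxes, and let $\max(\log K,\log n)\le\lambda\le n/C$. If $x,y\in V_n(w,\eta)$ and $f(x)\ge2^{-\lambda}$, then $f(y)\ge2^{-C\lambda}$.*

*Proof.* Some box $B$ has density at least $2^{-2\lambda}$ at $x$. Fix a placement conditional on which this still holds. Let $E$ be the set of unplaced threads $i$ with $D\not\subseteq B_i$. By (3),

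$$2^{-2\lambda}(n+1)^{-|Q|}\le(1-\eta)^{|E|}.$$

Hence $|E|=O(\lambda)$, and $|E|\le\eta n/2$ if $C$ is large enough.

For each $i\in E$ choose a state in $B_i\cap D$. This set is nonempty because the conditional density is positive. A uniform configuration with count $y$ has the fixed placement and these chosen states with probability at least $n^{-r}(\eta/2)^{|E|}=2^{-O(\lambda)}$. Every such configuration lies in $B$. ∎

**Theorem 14.** *If an obstruction exists, there is $\varepsilon>0$ such that $\operatorname{dnf}(n)$, $\operatorname{cnf}(n)$ and $g(n)$ are at least $2^{\varepsilon n}$ for all large $n$.*

*Proof.* Let the obstruction be $w_0=\iota,w_1,\dots,w_m$. For some $\eta>0$ and all large $n$, each move gives a run from a count in $V_n(w_i,\eta)$ to a count in $V_n(w_{i+1},\eta)$. To see this, take its run in (2) with the largest $j$ that uses at most $n$ threads. Leave the boundedly many remaining threads idle, in $\operatorname{supp}a$ for a step or opening and in $\operatorname{supp}b$ for a closing.

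Suppose an invariant is a union of $K$ boxes, and put $\lambda=\max(\log K,\log n)$. Choose $C$ so that Lemma 13 holds at all $w_i$. The set $V_n(\iota,\eta)$ consists of the initial count, which has density $1$.

If $C^m\lambda\le n$, apply Lemma 12 along each run and Lemma 13 between consecutive runs. This gives a bad count positive density, a contradiction. So $\log K>n/C^m$ for large $n$.

If the complement of an invariant is a union of $K$ boxes, argue backwards. Its density is $1$ on $V_n(w_m,\eta)$ and does not decrease along reversed runs. If $C^m\lambda\le n$, it has positive density at the initial count, again a contradiction.

Finally, $g\ge\operatorname{dnf}/|S|$ by Proposition 7. ∎

### 4.2 Circuits of bounded depth

Bounded-depth circuits can count approximately, so Lemma 13 does not extend to them. We must use closure under steps more closely.

A $\pi$-random restriction leaves each Boolean variable free with probability $\pi$ and otherwise gives it a uniform value, independently for all variables. We use the following consequence of [7, Theorem 1.1], obtained by unfolding a circuit into a formula.

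**Switching lemma.** *For each $d\ge2$ there is $C_d\ge1$ such that the following holds. Let $F$ be a depth-$d$ AND/OR circuit over literals, with at most $\Sigma\ge2$ gates and at most $\Sigma$ variables. After a $\pi$-random restriction, $F$ has decision-tree depth at least $t$ with probability at most $(\pi C_d(\log\Sigma)^{d-1})^t$, for every integer $t\ge1$.*

Fix $d\ge2$. For the next two lemmas, suppose that for infinitely many $n$ there is an invariant $I_n$, with density $f_n$, defined by a depth-$d$ circuit with at most $\Sigma_n$ gates, where

$$\Sigma_n\ge n,\qquad\log\Sigma_n=o\big((n/\log n)^{1/(d-1)}\big).\tag{4}$$

In these lemmas $n$ ranges over that infinite set.

A configuration is *$(D,\ell)$-flexible* if there are pairwise disjoint sets $W_{pq}$, indexed by ordered pairs $p\ne q$ in $D$, with two properties.

- Each $W_{pq}$ consists of $\ell$ threads in state $p$.
- Reassigning any subset of these threads, each to its designated state $q$, does not change membership in $I_n$.

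**Lemma 15.** *Fix an infinite point $w$, and fix $\eta$ and $\ell$. For large $n$ and every $x\in V_n(w,\eta)$, all but a fraction $n^{-2}$ of the configurations with count $x$ are $(\omega(w),\ell)$-flexible.*

*Proof.* Put $D=\omega(w)$ and $\alpha=\eta/|Q|$, and fix a placement. Sample each unplaced thread from $\mu$ in two stages. In the first stage it receives either an unordered pair of distinct states of $D$ or a fixed state. Each pair has probability $\alpha$, and the fixed state $q$ has probability $\mu(q)-(|D|-1)\alpha/2$. In the second stage, a thread that received a pair chooses one member by a fair bit.

After the first stage, the circuit is a Boolean circuit in these bits. Mark each bit free with probability

$$\pi=\frac1{2C_d(\log\Sigma_n)^{d-1}}.$$

The values of the unmarked bits form a $\pi$-random restriction. Put $\nu=\alpha\pi(n-r)/2$. By (4), $\nu/\log n$ tends to infinity.

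Except with probability $2^{-\nu/4}$, the restricted circuit has a decision tree of depth less than $\nu/4$. For each ordered pair $p\ne q$, the number of free threads with pair $\{p,q\}$ and sampled state $p$ is binomial with mean $\nu$. By Chernoff's bound, it is at least $\nu/2$ except with probability $e^{-\nu/8}$.

When all these events hold, choose $W_{pq}$ among those threads that the tree does not query on the sampled input. At least $\nu/4\ge\ell$ are available. Thus flexibility fails with probability at most $2^{-\nu/4}+|Q|^2e^{-\nu/8}$. By (3), conditioning on the count multiplies this by at most $(n+1)^{|Q|}$. The product is eventually below $n^{-2}$. ∎

Call an infinite point $w$ *full* if, for every $\eta$, $f_n$ tends to $1$ uniformly on $V_n(w,\eta)$.

**Lemma 16.** *If a move leads from a full point $w$ to $w'$, then $w'$ is full.*

*Proof.* Use the notation of Definition 4. Fix $\eta$, let $n$ be large, and take $y\in V_n(w',\eta)$.

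**Case 1: a step.** Write $y=x'+u$ with $u\in\mathbb N^{\operatorname{supp}a}$. Then $x+u\in V_n(w,\eta/2)$ and $x+u\to y$. Apply Lemma 12.

**Case 2: a closing.** Put $j=\lfloor\eta n/(2|b|)\rfloor$. Then $y-jb\ge x$, so $y-jb+ja\to^*y$. The source lies in $V_n(w,\eta/(4|b|))$. Apply Lemma 12.

**Case 3: an opening.** Put

$$D=\operatorname{supp}(a+b),\quad N=D\setminus\operatorname{supp}a,\quad c=2|x|+1,\quad\varepsilon=\frac{\eta}{4c|b|},\quad R=\lfloor\varepsilon n\rfloor.$$

Fix an integer $M$ with $(M-|x|)/|Q|\ge3/\varepsilon$. Realize the run $x+Ma\to^*x+Mb$ on $\ell=|x|+M|a|$ individual threads. The *journey* of a thread is the pair consisting of its first and last state.

Call a journey *mandatory* if it starts or ends outside $D$. There are at most $2|x|$ mandatory journeys. Let $\Delta\in\mathbb Z^Q$ be their total effect on the count. Its entries sum to zero, have absolute value at most $2|x|$, and vanish outside $D$.

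For each $q\in N$, at least $M$ journeys end in $q$, and at most $|x|$ of them start outside $\operatorname{supp}a$. So there is $p(q)\in\operatorname{supp}a$ such that at least $3/\varepsilon$ journeys equal $(p(q),q)$. These journeys are not mandatory.

**Claim.** *Let $0\le k_q\le3/\varepsilon$ be integers. If both $v$ and*

$$v'=v+\Delta+\sum_{q\in N}k_q(e_q-e_{p(q)})$$

*lie in $V_n(w',\varepsilon/2)$, then $f_n(v')\ge f_n(v)-n^{-2}$.*

*Proof of the claim.* Keep the mandatory journeys and, for each $q\in N$, exactly $k_q$ journeys $(p(q),q)$. Omit the others.

Choose a uniform configuration $\gamma$ with count $v$. Assign the kept journeys uniformly to distinct threads in the appropriate starting states, and reassign those threads to their final states. By symmetry, the result $\gamma'$ is uniform with count $v'$.

Suppose $\gamma\in I_n$ and $\gamma'$ is $(D,\ell)$-flexible. Every omitted journey $(p,q)$ has both ends in $D$. If $p\ne q$, assign it to an unused thread of $W_{pq}$. There are enough because there are only $\ell$ journeys in all. Afterwards assign each omitted journey $(p,p)$ to any unused thread in state $p$.

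Performing these further journeys gives a configuration $\gamma''$. It is reachable from $\gamma$, because the $\ell$ selected threads can execute the fixed run. Thus $\gamma''\in I_n$, and flexibility gives $\gamma'\in I_n$. Lemma 15 proves the claim. ◁

We now connect $y$ to $V_n(w,\eta/2)$ by one real run and $R$ uses of the claim. For $q\in N$, put

$$n_q=y(q)-R\Delta(q)-x(q)-cR\,b(q).$$

Since $cR+cR|b|\le\eta n/2$, we have $0\le n_q\le2n$ for large $n$. Write $n_q=\sum_{j=1}^Rk_{q,j}$ with integers $0\le k_{q,j}\le3/\varepsilon$. Define $v_R=y$ and

$$v_{j-1}=v_j-\Delta-\sum_{q\in N}k_{q,j}(e_q-e_{p(q)}).$$

Each $v_j$ has size $n$ and agrees with $x$ outside $D$. Inside $D$ we have the following bounds.

- For $q\in N$, we have $v_0(q)=x(q)+cR\,b(q)$, so $v_j(q)\ge cR-2|x|R=R$.
- For $p\in\operatorname{supp}a$, we have $v_j(p)\ge\eta n-cR\ge R$.

Thus every $v_j$ lies in $V_n(w',\varepsilon/2)$, and the claim gives $f_n(y)\ge f_n(v_0)-1/n$.

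Finally, $v_0-cRb$ agrees with $x$ outside $\operatorname{supp}a$ and is at least $\eta n/2$ on $\operatorname{supp}a$. Therefore $u=v_0-cRb+cRa$ lies in $V_n(w,\eta/2)$, and $u\to^*v_0$ by (1). Hence $f_n(y)\ge f_n(u)-1/n$, which tends to $1$ uniformly in $y$. ∎

**Theorem 17.** *Fix $d\ge2$. If an obstruction exists, then for all large $n$,*

$$\log\sigma_d(n)=\Omega\big((n/\log n)^{1/(d-1)}\big).$$

*On correct instances, $\log\sigma_d(n)=O(n^{1/(d-1)}\log n)$.*

*Proof.* If the lower bound fails, (4) holds along a subsequence. The point $\iota$ is full, so Lemma 16 makes the bad endpoint $w$ of the obstruction full. But for large $n$, the set $V_n(w,1/(2|Q|))$ is nonempty and has density $0$ throughout. This is a contradiction.

The upper bound is the standard construction for symmetric functions, applied to the reachable set. Put $m=\lceil n^{1/(d-1)}\rceil$. We show that for $1\le h\le d-1$, every predicate of the store and the count of at most $m^h$ threads has a circuit of depth $h+1$ and size $2^{O(m\log n)}$, with either kind of gate on top.

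For $h=1$, use the truth table. For $h>1$, split the threads into $m$ groups. Write the predicate as a DNF or CNF over the at most $|S|(n+1)^{|Q|m}$ combinations of store and group counts. Substitute the circuits for the groups, choosing their top gates to merge with the bottom layer. Taking $h=d-1$ completes the proof. ∎

**Corollary 18.** *Consider first-order sentences that quantify over thread identifiers, test the store and the thread states, and use arbitrary built-in relations on identifiers. If one such sentence defines an invariant for infinitely many $n$, then a certificate exists. If it does so for every $n$, then so does some sentence whose only built-in relation is equality.*

*Proof.* A fixed sentence gives circuits of bounded depth and polynomial size. Theorems 11 and 17 therefore give a certificate. If all instances are correct, add to it the finitely many reachable counts of the sizes whose initial counts it misses. The result is again a safe set, and every counting set is first-order definable using equality. ∎

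## 5 A classifier for replicated PIMP

To recognize bounded auxiliary state, we track $k$ named threads exactly. For the other threads we record only which states they may have visited.

**Definition 19.** The finite graph $\mathcal A_k$ has vertices $(s,z,A)\in S\times Q^k\times2^Q$ and initial vertex $(s_0,q_0^k,\{q_0\})$. A transition $(s,q,s',q')$ gives two kinds of edges from $(s,z,A)$.

1. A *named edge* lets one of the $k$ threads take the transition and leaves $A$ unchanged.
2. If $q\in A$, an *anonymous edge* leads to $(s',z,A\cup\{q'\})$.

A vertex is *dangerous* if $(s,\#z+u)\in\mathrm{Bad}$ for some $u\in\mathbb N^A$. The graph *succeeds* if no dangerous vertex is reachable.

If $\mathcal A_k$ succeeds, its reachable vertices give a box system with members $(s;\{z_1\},\dots,\{z_k\},A,\dots,A)$ for every $n\ge k$. Thus $\kappa(n)$ is bounded for $n\ge k$. The next lemma gives a converse. Put $L=\max(2,\theta|Q|)$.

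**Lemma 20.** *If $\kappa(n)<n/(L|Q|)$ for a single $n$, then $\mathcal A_k$ succeeds for all large $k$.*

*Proof.* Take a box system with $K<n/(L|Q|)$ members, and put $X_q(B)=\{i:q\in B_i\}$. Together with $\emptyset$, these are at most $K|Q|+1$ sets of threads.

Start with $T=\{1,\dots,n\}$. Whenever two of these sets have intersections with $T$ that differ in at least one and at most $L$ threads, delete those threads from $T$. Each deletion reduces the number of distinct intersections. So at most $LK|Q|<n$ threads are deleted.

For the final $T$, write $Y_q(B)=X_q(B)\cap T$. Distinct sets of this form differ in more than $L$ threads, and each nonempty one has more than $L$ elements.

On passing to a successor $B'$, the set $Y_q$ can lose only the moving thread. If it changes, it changes in at least three threads. Hence

$$Y_q(B')=Y_q(B)\quad\text{or}\quad|Y_q(B')|>|Y_q(B)|.\tag{5}$$

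In particular, the properties $Y_q\ne\emptyset$ and $Y_q=T$ persist.

Let $U$ be the set of deleted threads, and let $H$ be $\mathcal A_{|U|}$ with $U$ as its named threads. A box $B$ *realizes* a vertex $(s,z,A)$ of $H$ if it has store $s$, $z_i\in B_i$ for $i\in U$, and $Y_q(B)\ne\emptyset$ for $q\in A$.

A box containing the initial configuration realizes the initial vertex and has $Y_{q_0}=T$. Every edge of $H$ can be followed by a successor, preserving realization. For a named edge use the named thread. For an anonymous edge from $q$ use any thread in $Y_q$.

**Claim.** *Suppose $B$ realizes the source of an anonymous edge that moves a thread from $q$ to $q'$ and lies on a cycle of $H$. If $Y_q(B)=T$, then some box reachable from $B$ realizes the target and has $Y_{q'}=T$.*

*Proof of the claim.* Go around the cycle repeatedly. The property $Y_q=T$ persists. While $Y_{q'}\ne T$, take the given edge with a thread in $T\setminus Y_{q'}$. By (5), this strictly increases $|Y_{q'}|$, and no other edge decreases it. Once $Y_{q'}=T$, continue to the target of the edge. ◁

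Let $k\ge|U|+|H|+\theta|Q|$, where $|H|$ is the number of vertices. Suppose that a path in $\mathcal A_k$ reaches a dangerous vertex $(s,z,A)$, witnessed by the bad count $y=(s,\#z+u)$.

Identify $|U|$ of its named threads with $U$ and call the others *extra*. Replacing the edges of the extra threads by anonymous edges gives a path in $H$. Its final set $A^+$ contains $A$ and all states visited by extra threads.

Fewer than $|H|$ edges of this path lie on no cycle, since each such edge leaves a strongly connected component for good. Fewer than $\theta|Q|$ extra threads finish in states $q$ with $y(q)<\theta$. Therefore some extra thread uses only edges on cycles and finishes in a state $q^*$ with $y(q^*)\ge\theta$.

Follow the path in the box system, applying the claim at each edge of this thread. We reach a box $B$ that realizes $(s,z|_U,A^+)$ and has $Y_{q^*}(B)=T$.

Put $r(q)=y(q)-\#(z|_U)(q)$. This vector is supported in $A^+$. Every nonempty $Y_q(B)$ has more than $\theta|Q|$ elements. So we can choose pairwise disjoint sets of $\min(r(q),\theta)$ threads from the sets $Y_q(B)$ and put them in the corresponding states $q$. Put the rest of $T$ in $q^*$, and place $U$ according to $z$.

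This configuration lies in $B$, and its count agrees with $y$ up to threshold $\theta$. It is therefore bad, a contradiction. ∎

**Theorem 21.** *For every template and specification, exactly one of the following holds.*

- **I.** *Some $\mathcal A_k$ succeeds. Then a certificate exists, and $g(n)=O(1)$ for large $n$.*
- **II.** *A certificate exists and no $\mathcal A_k$ succeeds. Then $g(n)\ge n/(L|Q||S|)$ for every $n$, and $g(n)\le n^{O(1)}$ for large $n$.*
- **III.** *An obstruction exists. Then $g(n)\ge2^{\Omega(n)}$ for large $n$, and $g(n)\le|S||Q|^n$ on correct instances.*

*The class is computable. If all large instances are correct, all bounds in Table 1 hold.*

*Proof.* If some $\mathcal A_k$ succeeds, then $g$ is eventually bounded, so Theorems 11 and 14 give a certificate. The alternatives and bounds now follow from Propositions 7 and 10, Theorems 11, 14 and 17, and Lemma 20.

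To compute the class, first enumerate certificates and obstructions in parallel. A proposed certificate with threshold $k\ge\theta$ can be checked on counts whose entries are at most $k+1$. An obstruction is checked together with its finitely many witnessing runs. By Theorem 11, exactly one enumeration finds a witness.

It remains to separate I from II. For $k\ge1$, the graph $\mathcal A_k$ is the $k$-thread instance of a single template with stores $S\times2^Q$. An anonymous edge is represented by a step in which some thread keeps its state. The dangerous vertices form a counting specification for this template.

If no $\mathcal A_k$ succeeds, compactness gives $\iota\Rightarrow w$ in this template for some dangerous point $w$. Lemma 3 provides a finite witness. Conversely, such a witness makes infinitely many $\mathcal A_k$ fail. This is impossible in class I, where $\kappa$ is eventually bounded and Lemma 20 applies. So enumerate these witnesses in parallel with testing $\mathcal A_0,\mathcal A_1,\dots$. Exactly one of the two procedures halts. ∎

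## 6 Application Examples

**Producer and consumer.** Fix a buffer capacity $N\ge1$. Each thread deposits one item and then removes one:

$$\textbf{await }\mathtt x<N\textbf{ then }\mathtt x:=\mathtt x+1;\quad\textbf{await }\mathtt x>0\textbf{ then }\mathtt x:=\mathtt x-1.$$

Initially $\mathtt x=0$, and the thread states are $q_0,q_1,q_2$. A configuration is bad if no step is enabled, unless all threads have finished and $\mathtt x=0$. We show that $g(n)=\Theta(n^N)$.

For each set $E$ of at most $N$ threads, take the box with store $|E|$, set $\{q_1\}$ on $E$, and set $\{q_0,q_2\}$ elsewhere. These $O(n^N)$ boxes form a box system.

Conversely, all runs are finite and preserve $\mathtt x-\#z(q_1)$. This quantity must therefore vanish throughout every invariant. So in a box of any box system, no thread can have both $q_1$ and another state in its set. Each of the $\binom nN$ possible sets of threads at $q_1$ with a full buffer thus needs its own box. Taking $N=1$ shows that the linear bound in class II is tight.

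**Two toggles.** Let each thread execute

$$\mathtt x:=1-\mathtt x;\quad\mathtt x:=1-\mathtt x,$$

with precondition and postcondition $\mathtt x=0$. Every instance is correct. Write $e_0,e_1,e_2$ for the unit vectors of the three thread states.

An opening with $a=2e_0$ and $b=2e_1$ leads from $\iota$ to $(0,\omega e_0+\omega e_1)$. One step changes the store to $1$. An opening and a closing with $a=e_0+2e_1$ and $b=3e_2$ then lead to the bad point $(1,\omega e_2)$. This program is therefore in class III.

**Fractional exponents.** In class II, the optimal auxiliary state need not amount to a whole number of thread identifiers.

**Proposition 22.** *For all integers $r,j\ge2$ there are a template and a specification with $g(n)=\Theta(n^{rj/(r+j-1)})$.*

*Proof.* The thread states are $q_0,p_1,\dots,p_r,c_1,\dots,c_j$ and $\mathit{done}$. The stores are $u_0,\dots,u_r$, the stores $v_{a,h}$, and $t_0,\dots,t_j$, with $v_{a,0}=u_r$ and $v_{a,j}=t_0$ for every $a$. The initial store is $u_0$. For $1\le a\le r$ and $1\le h\le j$, the transitions are

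$$(u_{a-1},q_0,u_a,p_a),\qquad(v_{a,h-1},p_a,v_{a,h},c_h),\qquad(t_{h-1},c_h,t_h,\mathit{done}).$$

A configuration is bad if its store is $t_j$ and some thread is in some $c_h$.

*Upper bound.* Partition the threads into $O(n/m)$ blocks of size at most $m$. Allow $q_0$ and $\mathit{done}$ to every thread in every box.

When a thread enters $p_a$, record its block and allow $p_a$ to exactly that block. On leaving $u_r$ by branch $a$, retain only the block for $p_a$ and allow the other states $p_{a'}$ everywhere. Record exactly which thread enters each $c_h$, and allow $c_h$ only to it, until the transition from $c_h$ is taken. All these threads lie in the retained block.

This gives a box system of size $O((n/m)^r+nm^{j-1})$. Take $m=\lceil n^{(r-1)/(r+j-1)}\rceil$.

*Lower bound.* Take a box system with $K$ members. Let $\mathcal X$ consist of the sets $X_{p_a}(B)=\{i:p_a\in B_i\}$ for members $B$ with store $u_r$.

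Any $j$ distinct threads in one such set can be moved to $c_1,\dots,c_j$, giving a box with store $t_0$. No other thread can have a state $c_h$ in that box. Otherwise, moving the chosen threads to $\mathit{done}$ would give a box containing a bad configuration. The box thus determines the chosen set, so at most $K$ different $j$-element sets lie within members of $\mathcal X$.

Let $m_i$ be the largest size of a member of $\mathcal X$ containing thread $i$. Such a member exists when $n\ge r$. Then

$$\sum_i\binom{m_i-1}{j-1}\le jK.$$

Hence at least half the threads satisfy $m_i\le m$, for some $m=O(1+(K/n)^{1/(j-1)})$.

Each $r$-tuple of distinct such threads can be moved to $p_1,\dots,p_r$. In the resulting box every $X_{p_a}$ has size at most $m$, so that box serves at most $m^r$ tuples. Therefore $Km^r=\Omega(n^r)$. For large $n$ this excludes $K\le n$, and it then gives

$$K(K/n)^{r/(j-1)}=\Omega(n^r).$$

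Thus $K=\Omega(n^{rj/(r+j-1)})$. Proposition 7 transfers both bounds to $g$. ∎

For $r=j=2$, this gives $g(n)=\Theta(n^{4/3})$.

## 7 Conclusion and Future Work

For identical finite-state threads with a counting specification that holds for all large $n$, interference freedom costs a constant, logarithmic or linear number of auxiliary bits, and the case is decidable. When the cost is linear, global invariants of bounded depth are also large. One condition, the existence of a counting certificate, determines whether any of these formats has proofs of polynomial size.

Several questions remain open. Our decision procedure comes with no complexity bound. We do not know whether $\log g(n)/\log n$ always converges in class II, or which limits occur. The bounds of Theorem 17 differ by logarithmic factors in the exponent. Finally, our lower bounds do not apply to invariants with modular counting gates or unbounded depth, and our classification does not cover unbounded data.
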